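# Expected shortfall: The limits of certificates inside the tail

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Scenario approach; Expected shortfall; CVaR; Lower bounds

**Abstract.** A decision in $\mathbb R^d$ is chosen by minimizing the mean of the $k$ largest among $N$ independent and identically distributed convex costs. Under uniqueness and non-degeneracy assumptions, which we retain, and for $N\ge k+d$, Ramponi and Campi proved that the probability of a new cost exceeding the $(k+d)$th largest observed cost has a Beta distribution with mean $(k+d)/(N+1)$. We study how much this certificate improves when the threshold is raised to the largest observed cost. For convex costs and $d\ge2$ it does not improve: the same Beta distribution gives the exact worst case. For $d=1$ the worst-case mean is still at least $k/(N+1)$, even for smooth, nearly quadratic costs. Affine costs obey a different law. For fixed $d\ge4$ and $100d\le k\le N$, the worst-case mean over affine problems with a convex domain has order $(\ln k)/N$, uniformly in $N$. For large $N$, the logarithm already appears in long-only portfolios of four assets.

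## 1. Introduction

This paper concerns the empirical expected shortfall (ES) problem

$$x_N^*=\arg\min_{x\in\mathcal X}\ \frac1k\sum_{i=1}^kL_{(i)}(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is convex and $L_{(1)}(x)\ge\dots\ge L_{(N)}(x)$ are the ordered values of $N$ randomly drawn convex cost functions. Ramponi and Campi (2018) found the exact distribution of the probability that a new cost exceeds the *shortfall threshold* $L_{(k+d)}(x_N^*)$. That threshold lies at or below the lower end of the empirical tail. They observed that their Beta formula does not extend to higher thresholds, which are often the ones a decision maker cares about.

**Example 1.1 (Record losses).** An investor selects a portfolio of ten assets by (1), with $N=1000$, $k=50$ and $d=9$. The next loss exceeds the shortfall threshold with probability $59/1001$. How likely is it to exceed *all* the losses that this portfolio would have suffered in the past? For a portfolio fixed in advance the answer is $1/1001$. For the optimized portfolio, the Beta certificate only gives the upper bound $59/1001$.

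We call such an event a *record*. One might expect that optimizing $d$ variables raises its probability to about $d/N$, whatever $k$ is. We show that this is false, within the assumptions of Ramponi and Campi.

- **Convex costs, $d\ge2$, $N\ge k+d$.** The Beta certificate is exactly optimal for records, and hence for every threshold $L_{(j)}(x_N^*)$ with $j\le k+d$ (Theorem 3.1 and Corollary 3.1).
- **Nearly quadratic costs, $d=1$.** The probability of a record can come arbitrarily close to $k/(N+1)$ (Theorem 3.2). For one fixed problem, with $k$ proportional to $N$, it can stay above any prescribed sequence tending to zero (Theorem 3.3).
- **Affine costs.** The probability of a record is at most $C_d\ln(2k)/N$ for every $N\ge k$ (Theorem 4.2). For $d\ge4$ and $k\ge100d$, it is at least $d\ln(k/d)/(100N)$ in some problem on a polytope (Theorem 4.1).

### 1.1. Structure of the paper

Section 2 fixes the setting and discusses earlier work. Sections 3 and 4 treat convex and affine costs, respectively. Section 5 transfers the affine lower bound to portfolio optimization, and Section 6 lists what remains open.

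## 2. Formal definitions and problem position

A *problem* consists of a convex set $\mathcal X\subseteq\mathbb R^d$, a probability $\mathsf P$ for an uncertain parameter $\delta$, and a cost $L(x,\delta)$ convex in $x$. The observations $\delta_1,\delta_2,\dots$ are independent with law $\mathsf P$, and $L_i=L(\cdot,\delta_i)$. Measurability is assumed throughout. A problem is *admissible* if it satisfies the two assumptions of Ramponi and Campi.

**Assumption 2.1.** For each sample size at least $k$, (1) almost surely has exactly one solution.

**Assumption 2.2.** Almost surely, there is no $x\in\mathcal X$ with $L_1(x)=\dots=L_{d+2}(x)$.

Define

$$\mathrm{PS}_{N,j}=\mathsf P\{\delta:L(x_N^*,\delta)>L_{(j)}(x_N^*)\},\qquad \mathrm{PR}_N=\mathrm{PS}_{N,1}.$$

These are functions of the sample, and $\mathsf E[\mathrm{PR}_N]$ is the total probability of a record. Theorem 3.1 of Ramponi and Campi (2018) states that, for every admissible problem and $N\ge k+d$,

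$$\mathrm{PS}_{N,k+d}\sim\mathrm{Beta}(k+d,\,N+1-k-d).\tag{2}$$

Clearly $\mathrm{PR}_N\le\mathrm{PS}_{N,j}\le\mathrm{PS}_{N,k+d}$ for $j\le k+d$. Our question is how much these inequalities lose.

We write $[n]=\{1,\dots,n\}$ and $t_\pm=\max\{\pm t,0\}$. The letter $C$ denotes absolute constants.

### 2.1. Comparison with other results in the literature

Formula (2) extends the scenario theory of Campi and Garatti (2008). For $k=1$, Carè, Garatti, and Campi (2015) obtained the joint law of the $\mathrm{PS}_{N,j}$ with $j\ge d+1$, and Arici et al. (2021) continued the distribution-free analysis of ES. Calafiore (2026) gives sharp worst-case bounds for decision rules of LP type. Records do not in general have that structure, because a cost that sets no record can still enter the tail and move the solution.

Convex sample-based optimization is known to overfit the *value* of the objective. Shalev-Shwartz et al. (2010) showed this in high dimension. Feldman (2016) showed it for bounded costs in the plane with no Lipschitz bound. Burla and Livni (2026), working in dimension proportional to the sample size, make a unique minimizer encode the sample. From these works we borrow the idea of steering the solution to a point where unseen costs are large. Theorem 3.1 has to combine this idea with an exact accounting of $k+d$ observations. Theorem 3.2 concerns one-dimensional, well-conditioned problems, where it is the ranks of the costs that fail to generalize.

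For affine costs, Vapnik–Chervonenkis (VC) theory gives a bound of order $d\ln(2+N/d)/N$ for any decision rule (Blumer et al., 1989). The logarithm is known to be necessary for suitably chosen consistent learners, by arguments based on unobserved points (Auer and Ortner, 2007). We use such an argument too, but must realize the bad choice as the unique solution of (1). For this we use a construction of Afriat (1967) and Varian (1982).

Our upper bound replaces $\ln N$ by $\ln k$ in fixed dimension. It rests on a count whose case $k=1$ corresponds to Clarkson's (1993) bound on local minima in arrangements. One step of the proof is the thinning used in sunflower arguments (Alweiss et al., 2021).

## 3. Limits of certificates for convex costs

The first lemma makes our examples admissible.

**Lemma 3.1.** *Let the costs be finite convex functions on $\mathbb R^d$.*

1. *Assumption 2.2 holds after adding to each cost a random constant that has a density conditionally on that cost.*
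2. *If $\mathcal X$ is compact and $\gamma>0$, the problem becomes admissible after adding $\gamma(\zeta_0+\langle\zeta,x\rangle)$, where $(\zeta_0,\zeta)$ is an independent uniform point of $[0,1]^{d+1}$.*

**Proof.** Condition on everything except the added constants. A tie among $d+2$ costs forces the vector of $d+1$ differences of these constants into the image of a locally Lipschitz map from $\mathbb R^d$ to $\mathbb R^{d+1}$. This image is a null set.

In part 2, a solution exists by compactness. Condition on the original costs, the added constants, and the differences between the added slopes. The objective is then $F(x)+\gamma\langle\zeta,x\rangle$, where $F$ is fixed and the first slope $\zeta$ has a density. Its minimum is a finite concave function of $\zeta$, hence differentiable almost everywhere. Each minimizer $x$ gives a supergradient $\gamma x$, so the minimizer is almost surely unique. □

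### 3.1. The exact worst case

**Theorem 3.1.** *Let $d\ge2$, $N\ge k+d$, $H\ge1$ and $\eta\in(0,1)$. There are an admissible problem and a function $Z$ of the sample, with distribution $\mathrm{Beta}(k+d,N+1-k-d)$, such that with probability at least $1-\eta$,*

$$0\le L_i(x_N^*)\le1\ \text{ for all }i\le N,\qquad \mathsf P\{\delta:L(x_N^*,\delta)>H\}\ge Z-\eta.$$

**Proof.** *Step 1: the variable $Z$.* Let $\delta=(U,a,v)$ be uniform on $[0,1]\times[0,1]^{d-1}\times[0,1]$, and put $G_\delta(\xi)=|v-\langle a,\xi\rangle|$ for $\xi\in\mathbb R^{d-1}$. In a sample of size at least $k+d$, mark the $k$ observations with the smallest $U$. Then minimize $\max_iG_{\delta_i}(\xi)$ over $\xi$, with the maximum taken over the other observations.

Almost surely, any $d-1$ of the vectors $a_i$ are linearly independent, so a minimizer exists. At least $d$ residuals attain the maximum there: this is clear if the maximum is zero, and otherwise any $d-1$ residuals could be decreased together. Applying this fact to the midpoint of two minimizers shows that they share $d$ signed residuals, so they coincide.

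Almost surely no $d+1$ residuals have equal modulus at any $\xi$. Indeed, for each choice of signs this would put $d+1$ of the $v_i$ in a subspace of dimension at most $d$ determined by the $a_i$. So exactly $d$ residuals attain the maximum. Mark these observations too.

For the sample of size $N$, let $U^*$ be the $k$th smallest $U_i$, and let $\xi^*$ and $G^*$ be the minimizer and the minimum. Set

$$V=\{\delta:U<U^*\text{ or }G_\delta(\xi^*)>G^*\},\qquad Z=\mathsf P(V).$$

Append $m$ observations and mark the enlarged sample. Inactive residuals do not affect a convex min-max problem. Hence, almost surely, no new observation is marked if and only if none lies in $V$. By symmetry,

$$\mathsf E[(1-Z)^m]=\binom N{k+d}\Big/\binom{N+m}{k+d}\qquad(m\ge1).$$

As in Campi and Garatti (2008), these moments identify the stated Beta law.

*Step 2: a constrained problem.* Give $\delta$ the label $u=\lceil qU\rceil\in[q]$. Choose $q$ and $\rho$ so large that $k/q<\eta$ and the event

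$$\mathcal E=\{\text{the $N$ labels are distinct and }|\xi^*|<\rho\}$$

has probability greater than $1-\eta$.

Write $x=(\xi,y)\in\mathcal X=[-3,3]^{d-1}\times[-3,3]$. For each $k$-set $T\subseteq[q]$ let

$$c_T=\Big(\frac1k\sum_{u\in T}2^{-u},0,\dots,0\Big),\qquad \Phi_T(\xi)=|\xi|^2-|\xi-c_T|^2.$$

The function $\Phi_T$ is affine. The points $c_T$ are distinct, so we can choose $r\in(0,1/3]$ such that their mutual distances are at least $3r$. Define

$$\Gamma_{T,\delta}(\xi)=\begin{cases}0,&u\in T,\\ r^2,&u\notin T,\ u<\max T,\\ \kappa\, G_\delta(\rho(\xi-c_T)/r),&u>\max T.\end{cases}$$

Here $\kappa>0$ is so small that the third expression is always below $r^2$ on $[-3,3]^{d-1}$. Let $W_\delta=\max_T(\Phi_T+\Gamma_{T,\delta})$, a convex function. If $|\xi-c_T|\le r$, then $\Phi_T(\xi)-\Phi_{T'}(\xi)\ge3r^2$ for $T'\ne T$. Therefore

$$W_\delta=\Phi_T+\Gamma_{T,\delta}\quad\text{on the ball }|\xi-c_T|\le r.\tag{3}$$

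Next let $B_u(x)=\alpha(y-2^{1-u}\xi_1-4u)+\alpha'$, with $\alpha>0$ and $\alpha'$ chosen so that all values on $\mathcal X$ lie in $[\frac1{3k},\frac2{3k}]$. On $\mathcal X$, $B_u$ is strictly decreasing in $u$.

Fix a sample in $\mathcal E$, and let $T$ consist of its $k$ smallest labels. The mean of the $k$ largest $B_{u_i}$ is

$$F_0(x)=\alpha\,(y-\Phi_T(\xi))+\text{constant}.$$

Minimize $F_0$ subject to $y\ge W_{\delta_i}(\xi)$ for all $i$. By (3) and convexity, the unique solution $\bar x$ is

$$\bar\xi=c_T+r\xi^*/\rho,\qquad \bar y=\Phi_T(\bar\xi)+\kappa G^*.$$

Again by (3), every $\delta\in V$ with label outside $T$ satisfies $W_\delta(\bar\xi)>\bar y$. These $\delta$ have probability at least $Z-k/q$.

*Step 3: penalization.* Take the cost

$$B_u(x)+M\,(W_\delta(\xi)-y)_+,$$

perturbed as in Lemma 3.1(2) with $\gamma=1/M$. For large $M$ all costs are nonnegative on $\mathcal X$. On $\mathcal E$, the objective of (1) at $\bar x$ is $F_0(\bar x)+O(1/M)\le1/k$. Hence all observed costs at $x_N^*$ lie in $[0,1]$.

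The objective is everywhere at least $F_0-O(1/M)$, and also at least $\frac Mk\max_i(W_{\delta_i}-y)_+$. As $M\to\infty$ along the integers, every limit point of $x_N^*$ therefore solves the constrained problem, so $x_N^*\to\bar x$. Thus $L(x_N^*,\delta)\to\infty$ whenever $W_\delta(\bar\xi)>\bar y$. By Fatou's lemma, almost surely on $\mathcal E$,

$$\liminf_{M\to\infty}\mathsf P\{L(x_N^*,\delta)>H\}\ge Z-k/q>Z-\eta.$$

Any sufficiently large $M$ gives the theorem. □

**Corollary 3.1.** *Let $d\ge2$, $N\ge k+d$, $1\le j\le k+d$ and $\varepsilon\in(0,1)$. With suprema over admissible problems,*

$$\sup\mathsf P^N\{\mathrm{PS}_{N,j}>\varepsilon\}=\sum_{i=0}^{k+d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i},\qquad \sup\mathsf E[\mathrm{PS}_{N,j}]=\frac{k+d}{N+1}.$$

**Proof.** The right-hand sides are the tail and the mean of the law in (2), so they are upper bounds. For the lower bounds, let $\eta\to0$ in Theorem 3.1. □

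Since $H$ is arbitrary, multiplying the largest observed cost by a fixed safety factor does not improve the certificate either.

### 3.2. Nearly quadratic costs of one variable

The preceding construction uses steep costs and a second variable. Without either, one can still obtain $k$ in place of $k+d$. The next lemma writes the sample into the successive digits of the solution, and lets each cost read its own digit.

**Lemma 3.2.** *Let $q,\kappa$ be positive integers and $\eta>0$. There are numbers $a_1,\dots,a_q>0$ and $C^\infty$ functions $g_1,\dots,g_q$, supported in $(-\eta,\eta)$ and satisfying $|g_u|,|g_u''|\le\eta$, with the following property. For every $k\in[\kappa]$ and nonempty $T\subseteq[q]$, the point $x_T=\frac1k\sum_{u\in T}a_u$ lies in $(0,\eta)$, and:*

- *(a) $g_u'(x_T)=-a_u$ for every $u$;*
- *(b) $g_u(x_T)>0$ if $u\notin T$ and $u<\max T$;*
- *(c) over the remaining $u$, the values $g_u(x_T)$ are negative and strictly decreasing in $u$.*

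**Proof.** Fix a smooth function $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. We proceed downward from $u=q$.

Let $P_u$ be the finite set of numbers $\frac1k\sum_{v\in S}a_v$ with $k\in[\kappa]$ and $S\subseteq\{u+1,\dots,q\}$. Inductively, $P_u\subset[0,\eta)$. Choose $r>0$ so that the intervals $[p-2r,p+2r]$, $p\in P_u$, are disjoint and contained in $(-\eta,\eta)$. Put

$$g_u(x)=a_u\sum_{p\in P_u}\chi\Big(\frac{x-p}r\Big)\Big(p-x+\frac{s_pa_u}{2\kappa}\Big),$$

where $s_0=-1$ and $s_p=1$ for $p>0$. Take $a_u$ so small that the bounds on $g_u$ and $g_u''$ hold, that $2a_u<r$, and, if $u<q$, that $a_u\le a_{u+1}/(8\kappa)$. Then $P_{u-1}\subset[0,\eta)$ and the induction continues. In particular $x_T\in P_0\subset[0,\eta)$.

Given $u$, write $x_T=p+e$, where $p\in P_u$ collects the terms with index above $u$. Since $\sum_{v<u}a_v\le a_u/(4\kappa)$,

$$0\le e\le\frac{a_u}{4\kappa}\ \text{ if }u\notin T,\qquad \frac{a_u}\kappa\le e\le2a_u\ \text{ if }u\in T.$$

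As $e<r$, we obtain (a) and $g_u(x_T)=a_u(s_pa_u/(2\kappa)-e)$. Moreover, $p>0$ exactly when $u<\max T$, which gives (b). In the remaining cases,

$$-3a_u^2\le g_u(x_T)\le-a_u^2/(2\kappa).$$

Since $a_{u+1}^2/(2\kappa)>3a_u^2$, (c) follows. □

**Theorem 3.2.** *Let $1\le k\le N$ and $\eta\in(0,1)$. There is an admissible problem on $\mathcal X=\mathbb R$, with $C^\infty$ costs satisfying $|L''-1|\le\eta$, for which $\mathrm{PR}_N\ge Z-\eta$ with probability at least $1-\eta$, where $Z\sim\mathrm{Beta}(k,N+1-k)$.*

**Proof.** Apply Lemma 3.2 with $\kappa=k$ and $q\ge N^2/\eta$. For $\delta=(U,\zeta)$ uniform on $[0,1]^2$, let

$$L(x,\delta)=x^2/2+g_{\lceil qU\rceil}(x)+\gamma\zeta.$$

Choose $\gamma>0$ smaller than all the finitely many gaps in the strict inequalities (b) and (c). Strong convexity and Lemma 3.1(1) give admissibility.

The labels $\lceil qU_i\rceil$ are distinct with probability at least $1-\eta$. In that case let $T$ consist of the $k$ smallest. By (c), their costs are the $k$ largest observed costs near $x_T$. By (a), their sum has derivative zero at $x_T$. Hence $x_N^*=x_T$.

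By (b) and (c), each label below $\max T$ and outside $T$ sets a record. So $\mathrm{PR}_N\ge Z-k/q$, where $Z$ is the $k$th smallest $U_i$. □

For $k=N$, problem (1) minimizes the sample mean. Even then, a new cost can exceed all $N$ observed costs with probability arbitrarily close to $N/(N+1)$.

The problem in Theorem 3.2 depends on $N$. Fixing the problem does not restore a rate.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$, $\eta\in(0,1/2]$ and $\alpha_N\to0$. There is one problem on $[0,1]$, admissible for every $k$ and with $C^\infty$ costs satisfying $|L''-1|\le\eta$, such that for $k=\lceil\varepsilon N\rceil$, almost surely $\mathrm{PR}_N\ge\alpha_N$ for all large $N$.*

**Proof.** We may assume $\alpha_N\ge N^{-1/2}$. Fix an irrational $\theta\in(0,1)$. Let $\mathcal Z_N$ be the set of fractions $K/\lceil\varepsilon N\rceil$ in $(0,1)$ that lie within $N^{-1/3}$ of $\theta$. Each $z\in\mathcal Z=\bigcup_N\mathcal Z_N$ is isolated in $\mathcal Z$ and belongs to finitely many $\mathcal Z_N$. Let $n_z$ be the largest such $N$, and put

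$$b_z=\min\Big\{\theta\varepsilon,\ 2\max_{N:\,z\in\mathcal Z_N}\alpha_N\Big\}.$$

For each $b>0$, only finitely many $z$ have $b_z\ge b$.

For each $z$, take functions $g_u^z$ from Lemma 3.2 with $q=q_z=n_z^4$, $\kappa=n_z$ and a parameter $\eta_z\le\eta$. Choose the $\eta_z$ so that the intervals $(z-\eta_z,z+\eta_z)$ are disjoint subsets of $[0,1]$. Let $\gamma_z>0$ be a lower bound for the positive values in (b), and set

$$\psi(U)=\tfrac12\min\big(\{1\}\cup\{\gamma_z:b_z\ge U\}\big)>0.$$

For $(U,\zeta)$ uniform on $(0,1]^2$, define

$$L(x,\delta)=\begin{cases}\frac12(x-1)^2+\sum_{z:\,b_z\ge U}g^z_{\lceil q_zU/b_z\rceil}(x-z)-\psi(U)\zeta,&U\le\theta\varepsilon,\\[2pt] \frac12x^2-2-\zeta,&U>\theta\varepsilon.\end{cases}$$

The sum is finite and its terms have disjoint supports, so the regularity claims hold. Admissibility follows as before. On $[0,1]$, costs of the first kind exceed those of the second.

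Let $K$ count the observations of the first kind. By Hoeffding's inequality, almost surely $z=K/k\in\mathcal Z_N$ for all large $N$. Condition on such a $K$, and consider the labels $\lceil q_zU_i/b_z\rceil$ of the observations with $U_i\le b_z$. Two labels coincide with probability at most $N^{-2}$. No $U_i$ lies in $(3b_z/4,b_z]$ with probability at most $(1-b_z/4)^K\le e^{-c\sqrt N}$ for large $N$, where $c=c(\theta,\varepsilon)>0$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $N$.

Let $T$ be the set of these labels. On $(z-\eta_z,z+\eta_z)$, the sum of the $k$ largest costs has derivative

$$k(x-z)+\sum_{u\in T}(g_u^z)'(x-z).$$

Hence $x_N^*=z+x_T$. At this point all observed costs are below $\frac12(x_N^*-1)^2$, while all costs with label below $\max T$ and outside $T$ are above it. Thus, for large $N$,

$$\mathrm{PR}_N\ge b_z(3/4-N/q_z)\ge b_z/2\ge\alpha_N.\qquad\square$$

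## 4. Certificates for affine costs

### 4.1. A logarithmic lower bound

We make (1) search a list of rare scenarios for the first one missing from the sample, and then expose the decision to that scenario. The following lemma is a form of the Afriat–Varian construction.

**Lemma 4.1.** *Let $s_l,u_l\in\mathbb R^3$, $l\in[P]$, satisfy $\langle s_i-s_l,u_l\rangle>0$ whenever $i<l$. There are numbers $\rho_l>0$ and a maximum $R$ of finitely many affine functions such that, for every $l$, $\rho_lu_l$ is the unique minimizer of $R+\langle s_l,\cdot\rangle$.*

**Proof.** We choose points $x_l=\rho_lu_l$ and numbers $r_l$ inductively so that

$$r_l+\langle s_l,x_l\rangle<r_i+\langle s_l,x_i\rangle\qquad(i\ne l).\tag{4}$$

At stage $l$, take $v<r_i+\langle s_l,x_i\rangle$ for all $i<l$, and put $r_l=v-\langle s_l,x_l\rangle$. The inequalities with $i$ and $l$ interchanged become

$$r_i+\langle s_i,x_i\rangle<v+\rho_l\langle s_i-s_l,u_l\rangle,$$

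and they hold for large $\rho_l$.

With $\Lambda>\max_l\|s_l\|_\infty$, define

$$R(x)=\min_\pi\Big\{\sum_i\pi_ir_i+\Lambda\Big\|x-\sum_i\pi_ix_i\Big\|_1\Big\},$$

where $\pi$ ranges over probability vectors. This function is finite, convex and polyhedral. By (4) and the choice of $\Lambda$, we have $R(x)+\langle s_l,x\rangle\ge r_l+\langle s_l,x_l\rangle$, with equality exactly at $x=x_l$. □

**Proposition 4.1.** *For all $k,M\ge1$ there are $w_0,\dots,w_M\in\mathbb R^3$ and a maximum $R$ of finitely many affine functions with the following property. For every vector $n$ of $M$ nonnegative integers and every integer $K$ with $\sum_bn_b\le K<k$, the function*

$$(k-K)R(x)+\Big\langle Kw_0+\sum_{b=1}^Mn_bw_b,\ x\Big\rangle$$

*has a unique minimizer $x(n,K)$. For $b\in[M]$, $\langle w_b,x(n,K)\rangle$ is positive if $b$ is the first index with $n_b=0$, and negative otherwise.*

**Proof.** Let $c(n)$ be the position of the first zero of $n$, or $M+1$ if there is none. With $\omega=1/(15k)$, put

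$$w_0=(0,0,\Theta),\qquad w_b=\omega^b(1,b,b^2),\qquad u_c=(1-2c^2,\,4c,\,-2).$$

Then $h_{bc}=\langle w_b,u_c\rangle=\omega^b(1-2(b-c)^2)$ is positive for $b=c$ and negative otherwise. Also $|h_{b+1,c}|\le7\omega|h_{bc}|$.

Set $s(n,K)=(Kw_0+\sum_bn_bw_b)/(k-K)$. Order the pairs $(n,K)$ first by $K$, and then lexicographically in $n$ after replacing the first zero by $+\infty$. By Lemma 4.1, it suffices to prove

$$\langle s(n',K')-s(n,K),u_c\rangle>0\qquad\text{whenever }(n',K')\prec(n,K)\text{ and }c=c(n).$$

If $K'<K$, the vector $w_0$ contributes $2\Theta\big(\frac K{k-K}-\frac{K'}{k-K'}\big)$, which dominates for large $\Theta$.

If $K'=K$, let $b$ be the first index where $n'$ and $n$ differ. For $b=c$ we have $n_b'>0=n_b$, and for $b\ne c$ the ordering gives $n_b'<n_b$. In both cases $(n_b'-n_b)h_{bc}\ge|h_{bc}|$. The later indices contribute at most $2k\cdot7\omega|h_{bc}|<|h_{bc}|$ in absolute value. □

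**Theorem 4.1.** *Let $d\ge4$ and $100d\le k\le N$. There is an admissible problem with affine costs on a polytope in $\mathbb R^d$ for which*

$$\mathsf E[\mathrm{PR}_N]\ge\frac{d\ln(k/d)}{100N}.$$

**Proof.** Let $q=\lfloor(d-1)/3\rfloor\ge d/6$ and $r=k/q\ge256$. Put $M=\lceil\sqrt r\,\rceil$ and $\mu=\frac18\ln r$, so that $qM\mu\le k/4$. Apply Proposition 4.1.

For $x=(x^1,\dots,x^q)\in(\mathbb R^3)^q$, let $\bar R(x)=\sum_gR(x^g)$. Take a full-dimensional simplex $S\subset\mathbb R^{3q}$ containing all $q$-tuples of the points $x(n,K)$, and set

$$\mathcal X=\{(x,y):x\in S,\ \bar R(x)\le y\le\max\nolimits_S\bar R\}.$$

Any unused coordinates of $\mathbb R^d$ are fixed at zero.

Let $\ell(x)=A+\sum_g\langle w_0,x^g\rangle$. For each $(g,b)\in[q]\times[M]$, the *rare* cost

$$\ell(x)+\langle w_b,x^g\rangle$$

has probability $\mu/N$. With the remaining probability the cost is $y$. Choose $A$ so large that $\ell$ and all rare costs exceed $\max_S\bar R$ on $S$.

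Let $n_b^g$ count the observations of type $(g,b)$, and let $K$ be their total. If $K<k$, the sum of the $k$ largest costs equals

$$KA+(k-K)y+\sum_g\Big\langle Kw_0+\sum_bn_b^gw_b,\ x^g\Big\rangle.$$

Its unique minimizer has $x^g=x(n^g,K)$ and $y=\bar R(x)$. There, all observed costs are strictly below $\ell(x)$. In each group $g$, the first unobserved type has cost strictly above $\ell(x)$. So each group with an unobserved type contributes $\mu/N$ to $\mathrm{PR}_N$.

By Markov's inequality, $K\ge k$ has probability at most $1/4$. A given type is unobserved with probability $(1-\mu/N)^N\ge e^{-2\mu}=r^{-1/4}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, a given group has no unobserved type with probability at most $r^{1/4}/M\le1/4$. Hence

$$\mathsf E[\mathrm{PR}_N]\ge\frac{q\mu}{2N}=\frac{q\ln(k/q)}{16N}\ge\frac{d\ln(k/d)}{96N}.\tag{5}$$

Finally, perturb the costs as in Lemma 3.1(2). As $\gamma\to0$, on $\{K<k\}$ the solution converges to the unique minimizer above, and the strict inequalities persist. By Fatou's lemma, the claimed bound holds for small $\gamma$. □

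### 4.2. An upper bound uniform in the sample size

Fix $N\ge k$, $m\ge1$ and affine functions $L_1,\dots,L_{N+m}$. Suppose that no $d+2$ of them agree at a point of $\mathcal X$. Suppose also that (1) has a unique solution $x_J$ after deleting any index set $J$ with $|J|\le m$. Call an $m$-set $I$ a *record set* if

$$\min_{i\in I}L_i(x_I)>\max_{w\notin I}L_w(x_I).$$

The number of record sets controls the $m$th moment of $\mathrm{PR}_N$.

Let $t_J$ be the $k$th largest of the values $L_w(x_J)$, $w\notin J$, and put $f_w^J=L_w(x_J)-t_J$ for all $w$. The subgradient optimality condition provides multipliers $\lambda_w^J\in[0,1]$ with the following properties:

- they vanish on $J$ and sum to $k$;
- for $w\notin J$, they equal $1$ if $f_w^J>0$ and $0$ if $f_w^J<0$;
- $x_J$ minimizes $\sum_w\lambda_w^JL_w$ over $\mathcal X$.

Their support $A_J$ has at most $k+d$ elements, and at most $d+1$ multipliers are fractional. For a record set $I$, put $\tau_I=\max_{w\notin I}f_w^I\ge0$, so that $I=\{w:f_w^I>\tau_I\}$.

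All vectors $(L_w(x)-t)_w$ lie in one linear space of dimension at most $D=d+2$. We use two standard facts.

**(F1)** The positivity sets of a linear space of dimension at most $D$ have VC dimension at most $D$. By Sauer's lemma (see Blumer et al., 1989), record sets therefore have at most $(a+1)^D$ distinct intersections with a given set of $a$ indices, and at most $(ea/D)^D$ if $a\ge D$.

**(F2)** A square matrix of rank at most $D$, whose columns have $\ell_1$ norm at most $c$, has trace at most $cD$. Indeed, it has at most $D$ nonzero eigenvalues, each of modulus at most $c$.

**Lemma 4.2.** *Let $I$ be a record set, let $J\subsetneq I$, and put $\sigma_I=\sum_{i\in I\setminus J}\lambda_i^Jf_i^I$. Then $A_J\cap I\ne\emptyset$, so $\sigma_I>0$, and*

$$\sum_{w\notin I}\Big[\lambda_w^J(f_w^I)_-+(1-\lambda_w^J)(f_w^I)_+\Big]\le\sigma_I.\tag{6}$$

**Proof.** If $A_J\cap I=\emptyset$, the multipliers $\lambda^J$ certify that $x_J$ remains optimal after deleting $I$, so $x_J=x_I$. The costs in $I\setminus J$ are then strictly above all costs outside $I$ at $x_J$. One of them must have a positive multiplier, a contradiction.

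Both multiplier vectors sum to $k$, so adding their optimality inequalities gives

$$\sum_w(\lambda_w^J-\lambda_w^I)(f_w^I-f_w^J)\ge0.$$

Terms with $w\in J$ vanish. A term with $w\in I\setminus J$ is at most $\lambda_w^Jf_w^I$, since $\lambda_w^Jf_w^J\ge0$. For $w\notin I$ we have $(\lambda_w^J-\lambda_w^I)f_w^J\ge0$. That term is therefore at most $(\lambda_w^J-\lambda_w^I)f_w^I$, which is minus the summand in (6). □

**Proposition 4.2.** *The number $B$ of record sets satisfies*

$$B\le(9D)^m\cdot2(k+D)^D\cdot\big[2(27D^2m)^D\big]^{\log_2(9Dm)}.$$

**Proof.** Assume $B>0$. For a nonempty family $\mathcal F$ of record sets, write $J=\bigcap\mathcal F$ and $W=(\bigcup\mathcal F)\setminus J$. Say that $\mathcal F$ has *weight at most $\rho$* if

$$\sum_{w\in W\setminus I}(f_w^I)_+\le\rho\,\tau_I\qquad\text{for all }I\in\mathcal F.$$

This property passes to subfamilies, and the family of all record sets has weight at most $k$. We shrink that family to a single member in rounds, keeping track of the fraction retained. Let $p=1/(9D)$. A round starts with a family of weight at most $\rho$ and has three steps.

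*Step 1: thinning.* While some $w\in W$ belongs to more than a fraction $p$ of the members, keep only those members and update $J$ and $W$. Stop altogether if one member remains.

Otherwise $J\subsetneq I$ for every $I\in\mathcal F$. For the rest of the round, keep this $J$ fixed, write $\lambda=\lambda^J$, and define $\sigma_I$ as in Lemma 4.2.

*Step 2: half of the members have small $\sigma_I$.* Put

$$\rho'=\min\{\rho/2,\ m/p\},\qquad \mathcal G=\{I\in\mathcal F:\sigma_I>\rho'\tau_I\}.$$

Suppose that $|\mathcal G|>|\mathcal F|/2$. For $w\in W$, let $p_w$ be the fraction of members of $\mathcal G$ containing $w$. Then $p_w\le2p$ and $\sum_wp_w\le m$. The matrix

$$Q_{I',I}=\frac1{|\mathcal G|\,\sigma_I}\sum_{w\in I'\setminus J}\lambda_wf_w^I\qquad(I',I\in\mathcal G)$$

has trace $1$ and rank at most $D$. Its column $I$ has $\ell_1$ norm at most $\sigma_I^{-1}\sum_{w\in W}p_w\lambda_w|f_w^I|$.

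In this sum, the indices in $I$ contribute at most $2p\sigma_I$. By (6), so do the indices outside $I$ with $f_w^I<0$. The remaining indices contribute at most

$$\min\{2p\rho,\,m\}\,\tau_I\le4p\rho'\tau_I\le4p\sigma_I.$$

Now (F2) gives $1\le8pD=8/9$, which is false. So $\mathcal F'=\mathcal F\setminus\mathcal G$ contains at least half of $\mathcal F$.

It also follows that a round with $\rho\le2$ must stop in Step 1. Otherwise each $I\in\mathcal F'$ has $\sigma_I\le\tau_I$, so it contains no index with $\lambda_w=1$. By Lemma 4.2 it contains one of the at most $d+1$ fractional indices. After Step 1, these cover at most a fraction $(d+1)p<1/2$ of $\mathcal F$, a contradiction. We may thus assume $\rho>2$.

*Step 3: fixing the intersection with $A_J$.* By (F1), the members of $\mathcal F'$ have at most $(k+D)^D$ intersections with $A_J$. We need a second bound that does not involve $k$.

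Let $Y\subseteq W$ consist of the indices $y$ that have $\lambda_y=1$ and belong to some $I(y)\in\mathcal F'$. For $I=I(y)$, inequality (6) and the weight bound give

$$\sum_{w\in Y}|f_w^I|\le2\sigma_I+\rho\tau_I\le2\rho\tau_I\le2\rho f_y^I.$$

Applying (F2) to the matrix $(f_w^{I(y)}/f_y^{I(y)})_{w,y\in Y}$ yields $|Y|\le2\rho D$. Every intersection with $A_J$ consists of elements of $Y$ and fractional indices. By (F1), there are at most $(3\rho D)^D$ such intersections.

Keep the members of $\mathcal F'$ with the most frequent intersection. For this new family, the set $W$ is disjoint from $A_J$. By (6), its weight is at most $\rho'$. This ends the round.

*Counting.* Each restriction in Step 1 enlarges the common intersection, which never shrinks and has at most $m$ elements. Over all rounds, these restrictions lose a factor of at most $(9D)^m$. Steps 2 and 3 of the first round lose at most $2(k+D)^D$.

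After the first round $\rho\le9Dm$, and $\rho$ is at least halved in each round. So at most $\log_2(9Dm)$ later rounds pass Step 1, and each loses at most $2(27D^2m)^D$ in Steps 2 and 3. One member remains at the end. □

**Theorem 4.2.** *For every admissible problem with affine costs and every $N\ge k$,*

$$\mathsf E[\mathrm{PR}_N]\le\frac{Cd^2\,(\ln(2k)+\ln^2(2d))}N.$$

*Moreover, for $\beta\in(0,1)$, with confidence at least $1-\beta$,*

$$\mathrm{PR}_N\le\frac{Cd^2\,(\ln(2k)+\ln^2(2d))+Cd\ln(1/\beta)}N.$$

**Proof.** A sample of size $N+m$ almost surely satisfies the conditions of this subsection. The moment $\mathsf E[\mathrm{PR}_N^m]$ is the probability that its last $m$ indices form a record set. By symmetry,

$$\mathsf E[\mathrm{PR}_N^m]=\mathsf E[B]\Big/\binom{N+m}m\le\mathsf E[B]\,(m/N)^m.\tag{7}$$

Proposition 4.2 gives

$$B\le(9D)^m\exp\big(D\ln(2k+2D)+CD\ln^2(Dm)\big).$$

For $m\ge D$ we have $\ln^2(Dm)\le8\ln^2D+2m/D$. Hence $B\le(CD)^m$ whenever

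$$m\ge m_0=\lceil D\ln(2k+2D)+D\ln^2D\rceil.$$

For these $m$, (7) gives $\mathsf E[\mathrm{PR}_N^m]^{1/m}\le CDm/N$. The first claim follows from Jensen's inequality with $m=m_0$. The second follows from Markov's inequality with $m=m_0+\lceil\ln(1/\beta)\rceil$. □

**Corollary 4.1.** *Let $d\ge4$ and $100d\le k\le N$, and take the supremum of $\mathsf E[\mathrm{PR}_N]$ over admissible affine problems.*

1. *It has order $(\ln k)/N$, with constants depending only on $d$.*
2. *If $k\ge\varepsilon N$, it has order $d\ln(k/d)/N$, with constants depending only on $\varepsilon>0$.*

**Proof.** Theorem 4.1 gives both lower bounds, and Theorem 4.2 gives the first upper bound. The second is the classical VC estimate. Indeed, for $m=\lceil D\ln(e(1+N/D))\rceil$, (F1) gives $B\le(e(N+m)/D)^D\le e^{2m}$. Then (7) yields $\mathsf E[\mathrm{PR}_N]\le Cd\ln(2+N/d)/N$. □

## 5. Application example: portfolio optimization

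In the portfolio problem of Ramponi and Campi, $\mathcal X$ is the probability simplex and $L(x,\delta)=-\langle\delta,x\rangle$, where the vector of returns $\delta$ has a density. The polytope in Theorem 4.1 is much more complicated. With enough observations, however, the scenarios can take over the role of its facets.

**Proposition 5.1.** *Let $q\ge1$ and $k\ge256q$. For every $N\ge N_0(k,q)$ there is an admissible long-only portfolio problem with $3q+1$ assets, whose returns have a density supported in $(-1,1)^{3q+1}$, such that*

$$\mathsf E[\mathrm{PR}_N]\ge\frac{q\ln(k/q)}{17N}.$$

**Proof.** Use the construction of Theorem 4.1 with this $q$, on the domain $S$ and without the variable $y$. Write $\bar R$ as the maximum of finitely many affine functions, and replace the cost $y$ by one of them chosen uniformly at random.

These functions do not depend on $N$. So each is observed at least $k$ times with probability tending to one as $N\to\infty$. On that event, if $K<k$, the $k$ largest costs at any $x$ are the $K$ rare costs and $k-K$ copies of $\bar R(x)$. The solution and the record-setting types are then as before. Thus the bound $q\ln(k/q)/(16N)$ in (5) holds up to a factor $1-o(1)$.

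Perturb as in Lemma 3.1(2), with $\gamma$ small. In barycentric coordinates on $S$, each affine cost is linear, and its coefficients are its values at the vertices. After the perturbation this coefficient vector has a density. Changing its sign and multiplying by a small positive constant gives the returns. □

Together with Theorem 4.2, this shows that for four assets, $k\ge256$ and sufficiently large $N$, the worst-case probability of a record loss has order $(\ln k)/N$.

## 6. Conclusions

For convex costs in dimension at least two, the Beta certificate at the shortfall threshold is also the best distribution-free certificate for every observed cost above it. Smoothness and strong convexity do not remove its linear dependence on $k$. Affinity reduces that dependence to $\ln k$, and for fixed $d\ge4$ no further reduction is possible. These are worst-case statements: the examples use widely separated scales and are not models of market data.

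Several cases remain open. For convex costs with $d=1$ and $N>k$, we locate the worst-case mean only between $k/(N+1)$ and $(k+1)/(N+1)$. For affine costs, we have not determined the sharp dependence on $d$ when $k$ is much smaller than $N$, nor whether the logarithm is needed for $d\le2$. On the plain simplex, our lower bound requires $N$ to be large compared with $k$.
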